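\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,url}
\newtheorem{thr}{Theorem}[section]
\newtheorem{lem}[thr]{Lemma}
\newtheorem{cor}[thr]{Corollary}
\newtheorem{observation}[thr]{Observation}
\theoremstyle{definition}
\newtheorem{defn}[thr]{Definition}
\newtheorem{pr}[thr]{Problem}
\theoremstyle{remark}
\newtheorem{remr}[thr]{Remark}
\numberwithin{equation}{section}

\def\psd{\operatorname{PSD\, rank}}
\def\sxc{\operatorname{sxc}}
\def\tr{\operatorname{tr}}
\def\diag{\operatorname{diag}}
\def\R{\mathbb{R}}
\def\CC{\mathbb{C}}
\def\Sy{\mathbb{S}}
\def\im{\mathbf{i}}
\def\B{\mathcal{B}}
\def\PP{\mathcal{P}}
\def\RR{\mathcal{R}}
\def\LL{\mathcal{L}}
\def\W{\mathcal{W}}
\def\EA{\exists\forall\mathbb{R}}

\begin{document}

\title[The complexity of minimizing semidefinite formulations]{The complexity of minimizing \\ semidefinite formulations}
\author{Claude}
\date{Autonomous unpublished manuscript}

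\begin{abstract}
A semidefinite formulation of size $k$ presents a convex set as a linear image of an affine section of the cone of $k\times k$ PSD matrices. Given a formulation with rational data, can the same set be described by a smaller one? We prove that this question is complete for the existential-universal theory of the reals. The smaller formulation may use arbitrary auxiliary variables and real coefficients. The result holds for both real symmetric and complex Hermitian formulations, and already for compact spectrahedra. Hence minimizing a formulation is strictly harder than computing the PSD rank of a matrix, unless $\exists\mathbb{R}=\forall\mathbb{R}$.
\end{abstract}

\maketitle

\section{Introduction}

Let $\Sy^k$ be the space of real symmetric $k\times k$ matrices and $\Sy^k_+$ the cone of positive semidefinite (PSD) ones. A \textit{semidefinite formulation of size $k$} of a convex set $K$ is a representation $K=\pi(L\cap\Sy^k_+)$, where $L$ is an affine subspace and $\pi$ is a linear map. The smallest possible size is the \textit{semidefinite extension complexity} $\sxc(K)$. The factorization theorem of~\cite{FMPTdW,GPT} identifies this number with the PSD rank of the table of values that the inequalities of $K$ take at the points of $K$. This is the main reason why PSD rank is studied, see the survey~\cite{PSD}. Lower bounds on $\sxc$ are difficult because nothing is known in advance about the auxiliary variables of a formulation. We refer to~\cite{LRS} for combinatorial polytopes and to~\cite{LiShu} for recent work on the Euclidean ball.

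Shitov~\cite{Shitov} proved that computing the PSD rank of an explicitly given matrix is $\exists\R$-complete, and he later treated Hermitian factorizations~\cite{Shitov2}. In optimization, however, the table in question is usually infinite, and what one has at hand is a semidefinite program. We study the problem of making this program smaller.

\begin{pr}\label{prob} (SDP MINIMIZATION.) Given a formulation of size $k+1$ of a set $K$, with rational data. Is $\sxc(K)\leqslant k$?
\end{pr}

We show that this problem is complete for the second level $\EA$ of the real polynomial hierarchy. We are not aware of an earlier classification of it. Besides~\cite{Shitov,Shitov2}, the closest results concern the comparison of two given sets; for instance, containment of spectrahedra is co-NP-hard~\cite{KTT}. Our theorem can be seen as a convex counterpart of the $\Sigma_2^p$-completeness of DNF minimization, due to Umans~\cite{Umans}, and of Boolean formula minimization, proved under Turing reductions by Buchfuhrer and Umans~\cite{BU}. Other problems complete for the second level of the real hierarchy can be found in~\cite{DCosta,JKM,SS}.

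\section{$\EA$}

The class $\EA$ consists of the problems that have a polynomial-time many-one reduction to the following one.

\begin{pr}\label{probEA} (EXISTENTIAL-UNIVERSAL THEORY OF THE REALS.)

\noindent Given a quantifier-free formula $\Psi$ over the ordered field $\R$. Is the sentence $\exists a\in\R^n\ \forall b\in\R^n\ \Psi(a,b)$ true?
\end{pr}

This class contains $\exists\R$, $\forall\R$, and $\Sigma_2^p$. A recent preprint~\cite{OpenAI} places it in the counting hierarchy.

\begin{remr}\label{remmember}
SDP MINIMIZATION belongs to $\EA$, and so does its version with an arbitrary target size. Indeed, the target can be assumed smaller than the given size. We quantify existentially over the data of a new formulation and say that no point belongs to one of the two sets and not to the other. Membership of a point in $\pi(L\cap\Sy^k_+)$ is an existential condition. So is non-membership, by Ramana's theorem~\cite{Ramana}: a semidefinite system is infeasible if and only if another semidefinite system, of polynomial size and written explicitly in terms of the same coefficients, is feasible.
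\end{remr}

Here is our main result. A \textit{spectrahedron} is a set defined by a linear matrix inequality without auxiliary variables.

\begin{thr}\label{thrmain}
SDP MINIMIZATION is $\EA$-complete. It remains $\EA$-hard when $K$ is a compact spectrahedron. The same holds if formulations are defined with complex Hermitian matrices.
\end{thr}

In particular, a polynomial-time many-one reduction from SDP MINIMIZATION to the PSD rank problem of~\cite{Shitov} would imply $\exists\R=\forall\R$.

The argument is arranged in the following way. Section~3 brings Problem~\ref{probEA} to a convenient form, and Section~4 collects the facts on PSD factorizations that we use. In Section~5, we encode a sentence as the problem of placing finitely many points in the plane so that a continuum of polygons can be closed. In Section~6, we build a convex cone from the data of this problem. One dimension can be saved in its formulation exactly when a suitable placement exists, and the placement can be read off any formulation that achieves this. Section~7 completes the proof and gives a corollary on approximation.

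The plan of hiding unknown numbers in a factorization, with gadgets whose cost can be subtracted exactly, comes from~\cite{Shitov}. The difficulty in our setting is that all the points and all the inequalities of a convex set have to be factored, while the set itself must not depend on the unknown numbers.

\section{A restricted $\EA$-complete problem}

We start from a result of Schaefer and \v{S}tefankovi\v{c}~\cite{SS} on bounded quantifiers; see also~\cite{DCosta}.

\begin{thr}\label{thrSS}
It is $\EA$-complete to decide sentences of the form
\begin{equation}\label{eqsent}
\exists a\in[0,1]^n\ \ \forall b\in[0,1]^n\ \ g(a,b)\neq0,
\end{equation}
where $g$ is an integer polynomial whose degree is bounded by an absolute constant.
\end{thr}

We write $|\cdot|$ for Euclidean norms. The symbol $\|\cdot\|$ denotes the sum of the absolute values of the coordinates of a vector, or of the coefficients of a polynomial.

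\begin{lem}\label{lemF}
Fix a rational $\eta>0$. Given a sentence~\eqref{eqsent}, one can construct in polynomial time a rational polynomial $F(a,b)$ of bounded degree, with $a,b$ ranging over $[-\eta,\eta]^n$ for a new value of $n$, such that

\textup{(1)} if the sentence is false, then for every $a$ there is $b$ with $F(a,b)<0$;

\textup{(2)} if it is true, then there is $\tilde a$ such that $F(a,b)\geqslant-|a-\tilde a|^2$ for all $a,b$.
\end{lem}

\begin{proof}
The sentence is true if and only if $v=\max_a\min_b g^2$ is positive. The ray $(-\infty,v]$ is defined by a formula with two blocks of quantifiers. By quantifier elimination~\cite[Theorem~14.16]{BPR}, $v$ is a root of a nonzero integer polynomial whose coefficients have at most exponential bit length. So either $v=0$ or $v\geqslant2^{-2^L}$, where $L$ is a fixed polynomial in the input length.

We append variables $e_0,\ldots,e_L\in[0,1]$ to $a$ and put
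$$f_0=e_0-1/2,\qquad f_j=e_j-e_{j-1}^2\quad(1\leqslant j\leqslant L),\qquad f_{L+1}=g^2-e_L.$$
The sentence is true if and only if some $\tilde a$ makes all the $f_j$ nonnegative for all $b$. Now we append $t_0,\ldots,t_{L+1}\in[0,1]$ to $b$ and take $F=\sum_j(t_jf_j+t_j^2)$.

If some $f_j$ is negative, we make $F$ negative by choosing $t_j$ small and positive and the other $t$'s zero. This gives~(1). In the case~(2), we have $f_j(a,b)\geqslant-c|a-\tilde a|$ for a Lipschitz constant $c$ computed from the coefficients, so $F\geqslant-(L+2)c^2|a-\tilde a|^2$. It remains to rescale the variables, add dummy ones, and divide $F$ by a positive number.
\end{proof}

\section{Dimension counts in PSD factorizations}

A \textit{table} is a family $\RR$ of nonnegative functions, called \textit{rows}, on a set $\Phi$ of \textit{points}. A \textit{factorization of size $k$} consists of matrices $A_\ell,B_s\in\Sy^k_+$ with $\ell(s)=\tr(A_\ell B_s)$ for all $\ell\in\RR$, $s\in\Phi$. The least size is denoted by $\psd(\RR|\Phi)$. A table with a factorization of size two has ordinary rank at most three.

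Let $K$ be a closed convex cone, and let $\sigma$ be a linear form positive on $K\setminus\{0\}$. We call $K\cap\{\sigma=1\}$ a \textit{base} of $K$. The \textit{table of $K$} has point set $K$, and its rows are the linear forms that are nonnegative on $K$ and vanish at some nonzero point of $K$. We need one direction of the factorization theorem of~\cite{GPT}.

\begin{lem}\label{lemGPT}
If a base of $K$ has a formulation of size $k$, then the table of $K$ has a factorization of size $k$.
\end{lem}

\begin{proof}
Passing to a face of $\Sy^k_+$, we can assume that $L$ contains a positive definite matrix. Each row $\ell$ has minimum zero on the base, so strong duality gives $A_\ell\succeq0$ with $\ell(\pi(B))=\tr(A_\ell B)$ for $B\in L$. We choose a preimage $B_s$ for each point $s$ of the base and extend this choice by homogeneity.
\end{proof}

Given a factorization, we write $|u|_s^2=u^\top B_su$, and we say that $s$ \textit{kills} a vector $u$ if $|u|_s=0$. For a set $\RR$ of rows, $E(\RR)$ is the sum of the ranges of the $A_\ell$ with $\ell\in\RR$. If all these rows vanish at $s$, then $s$ kills $E(\RR)$. The next lemma is a version of the bound for block triangular matrices~\cite[Theorem~2.10]{PSD}.

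\begin{lem}\label{lemcount}
If the rows in $\RR$ vanish on a set $\Phi$ of points, then, for any rows $\RR'$,
$$\dim E(\RR\cup\RR')\geqslant\dim E(\RR)+\psd(\RR'|\Phi).$$
\end{lem}

\begin{proof}
The forms $B_s$ with $s\in\Phi$ descend to $E(\RR\cup\RR')/E(\RR)$. Together with the images of the $A_\ell$, they factor the table $(\RR'|\Phi)$.
\end{proof}

In particular, a triangular matrix with positive diagonal has PSD rank equal to its order. We proceed with two specific tables. The first belongs to a cylinder.

\begin{lem}\label{lemcyl}
Fix $c>0$, and consider the points $(Y,p,p')$ with $Y\in\Sy^2_+$, $p,p'\geqslant0$, $p+p'=c\tr Y$. The table with the rows $p$, $p'$, and $y^\top Yy$ for $y\in\R^2$ has PSD rank at least four.
\end{lem}

\begin{proof}
Assume there is a factorization of size three. The rows $Y_{11},Y_{22}$ have a $2\times2$ identity submatrix on the points with $p=0$, so $A_p$ has rank at most one by Lemma~\ref{lemcount}. Now we restrict to the points with $p'=0$ and pass to the quotient by $E(p')\neq0$. The restricted table has ordinary rank three. Hence the quotient is a plane, and the $B_s$ span all symmetric forms on it. The identity $p=c(Y_{11}+Y_{22})$ must therefore hold for the images of the factors as well. Its right-hand side has rank two by Lemma~\ref{lemcount}, a contradiction.
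\end{proof}

The second table forces a Euclidean plane inside a factorization. Let $\Gamma$ be the cone of tuples $(x,z_1,t_1,z_2,t_2)$ with $z_1,z_2\in\R^2$ and
$$x\geqslant0,\qquad t_\nu\geqslant0,\qquad xt_\nu\geqslant|z_\nu|^2\qquad(\nu=1,2).$$
The \textit{block rows} are $x$ and $\ell_{\nu,w}=t_\nu-2w\cdot z_\nu+|w|^2x$, where $w\in\R^2$.

\begin{lem}\label{lemplane}
Consider the block rows as functions on a set $\Phi$ that is mapped onto $\Gamma$. Let $T_\nu\in\Phi$ be a point at which $t_\nu=1$ and the other coordinates are zero. In any factorization, the space $E$ of the block rows has dimension at least four. If $\dim E=4$, then the vectors of $E$ killed by both $T_1$ and $T_2$ form a plane $U$, and $U$ has a Euclidean norm such that
$$|u|_s^2=x(s)\,|u|^2\qquad\mbox{for all }u\in U,\ s\in\Phi.$$
\end{lem}

\begin{proof}
\textit{Step 1.} Choose points $s(z_1,z_2)$ over $(1,z_1,|z_1|^2,z_2,|z_2|^2)$. The value of $\ell_{\nu,w}$ at such a point is $|z_\nu-w|^2$. The table $|z-w|^2$ has ordinary rank four, so it has no factorization of size two.

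\textit{Step 2.} Let $E_\nu$ be the space of the rows $x$ and $\ell_{\nu,w}$, $w\in\R^2$. Step~1 gives $\dim E_\nu\geqslant3$. The point $T_1$ kills $E_2$ but not $E_1$, and $T_2$ kills $E_1$ but not $E_2$. So $\dim E\geqslant4$. In the case of equality, $E_2$ and $E_1$ are the kernels of $T_1$ and $T_2$ in $E$, and $U=E_1\cap E_2$ is a plane.

\textit{Step 3.} Suppose that the range of the factor of $\ell_{1,w}$ contains a nonzero $u\in U$. Then all the points $s(w,z_2)$ kill $u$, and the table of Step~1 with $\nu=2$ factors through the plane $E_2/\R u$, which is impossible. Since $U$ is a hyperplane in $E_1$, the factor of $\ell_{1,w}$ has the form $f_wf_w^\top$. We have $|f_w|_{T_1}=1$, so we can choose the signs so that all the $f_w$ lie in one coset $\Pi$ of $U$ in $E_1$.

\textit{Step 4.} The coordinates of $w$ are linear combinations of the functions $w\mapsto|z-w|^2=|f_w|^2_{s(z,0)}$. So a polynomial map $\Pi\to\R^2$ sends $f_w$ to $w$ for all $w$, and the $f_w$ cannot lie on an algebraic curve in $\Pi$. Thus no nonzero quadratic form on $E_1$ vanishes at all the $f_w$. In other words, the $f_wf_w^\top$ span all symmetric matrices with range in $E_1$.

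\textit{Step 5.} By Step~4, for $u\in U$ the function $s\mapsto|u|_s^2$ is a linear form in $x,z_1,t_1$. It vanishes at $T_1$ and is nonnegative at every $s(z,0)$, so it is a multiple of $x$. The coefficient is a quadratic form in $u$. It is positive definite, because otherwise the table of Step~1 would factor through a plane $E_1/\R u$.
\end{proof}

\section{A placement problem}

We identify $\R^2$ with $\CC$ and denote the imaginary unit by $\im$.

\begin{defn}\label{defsys}
A \textit{system} has indexes $i=1,\ldots,N$, each with a sign $\varepsilon_i=\pm1$, a number $\mu_i\in\{0,1\}$, and a rational $\rho_i>0$. Both signs occur among the indexes with $\mu_i=1$. It also has a cone $X\subset\R^N_+$ on which the forms
$$\lambda(x)=\sum_i\varepsilon_i\mu_ix_i,\qquad\lambda'(x)=\sum_i\varepsilon_i\rho_ix_i$$
vanish. The cone is given as $X=\varphi(\W\cap\Sy^h_+)$, with a rational linear subspace $\W$ and a rational linear map $\varphi$. The data include a rational matrix $W_0\in\W$ with $W_0\succeq I$, and an integer $\kappa$ such that $X$ is generated by vectors $x$ whose nonzero coordinates are all at least $\|x\|/\kappa$.
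\end{defn}

\begin{defn}\label{defclose}
A \textit{placement} is a family of points $\zeta_i\in\CC$ with $|\zeta_i|^2=\rho_i$. It \textit{closes} a vector $x\in\R^N_+$ if there are real linear maps $J_i$ from $\CC$ to a common Euclidean space such that
\begin{equation}\label{eqJ}
|J_iu|^2=x_i|u|^2\qquad\mbox{for all }u\in\CC,
\end{equation}
\begin{equation}\label{eqclose}
\sum_i\mu_iJ_i=0,\qquad\sum_iJ_i\zeta_i=0.
\end{equation}
It closes $x$ \textit{strongly} if the $J_i$ can be chosen as complex linear maps to a Hermitian space. It closes $X$ if it closes every vector of $X$.
\end{defn}

Taking orthogonal sums, we see that the vectors closed by a placement form a convex cone, and the same is true in the strong sense. A placement that closes $X$ still does so after a common rotation or reflection of all the $\zeta_i$.

An existential variable $a$ will be represented by the rotation $\omega(a)=(1+\im a)/(1-\im a)$, which we observe through the two squared distances
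$$D_1(a)=|(4-3\im)\omega(a)-5|^2=\frac{10(1-3a)^2}{1+a^2},$$
$$D_2(a)=|(7+\im)\omega(a)-5|^2=\frac{5+20a+145a^2}{1+a^2}.$$
The next lemma shows that each small $a$ is the strict minimizer of a positive combination of the two distances.

\begin{lem}\label{lemcurve}
There are a rational $\eta\in(0,1/4)$ and rational polynomials $P_1,P_2,H$ such that, for all $a,\tilde a\in[-\eta,\eta]$, we have $P_\nu(a)\geqslant2$ and
$$\sqrt{P_1(a)D_1(\tilde a)}+\sqrt{P_2(a)D_2(\tilde a)}\geqslant H(a)+(a-\tilde a)^2,$$
with equality if $a=\tilde a$.
\end{lem}

\begin{proof}
Put $c_1=(1+a^2)^3D_2'$ and $c_2=-(1+a^2)^3D_1'$. Then $P_\nu=c_\nu^2D_\nu$ and $H=c_1D_1+c_2D_2$ are polynomials. The expansions $D_1=10-60a+80a^2+\ldots$ and $D_2=5+20a+140a^2+\ldots$ give $c_1(0)=20$ and $c_2(0)=60$. For small $a=\tilde a$, the left-hand side equals $H(a)$, and its derivative in $\tilde a$ is $(c_1D_1'+c_2D_2')/2=0$. At the origin, its second derivative in $\tilde a$ is
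$$\sum_\nu c_\nu\left(\frac{D_\nu''}{2}-\frac{(D_\nu')^2}{4D_\nu}\right)=20(80-90)+60(140-20)>2.$$
Taylor's formula completes the proof for a sufficiently small $\eta$.
\end{proof}

\begin{thr}\label{thrplace}
A sentence~\eqref{eqsent} can be converted in polynomial time into a system with the following properties. If the sentence is true, then some placement closes $X$ strongly. If it is false, then no placement closes $X$.
\end{thr}

\begin{proof}
We take $\eta$ from Lemma~\ref{lemcurve} and $F$ from Lemma~\ref{lemF}, write $w=(a,b)$, and put
$$\Theta(w)=H(a_1)+\ldots+H(a_n)-F(a,b).$$
Let $d$ be a constant bounding the degrees of $\Theta,P_1,P_2$, and let $Q$ be the set of nonconstant monomials in $w$ of degree at most $d$.

\textit{Step 1. The indexes.} We introduce \textit{joints} $o,\alpha,\alpha_1,\ldots,\alpha_n$ with $\rho=25$, joints $\beta,\beta_1,\ldots,\beta_n$ with $\rho=50$, and a joint $\gamma$ with $\rho=250$. For every joint, the system has $2n+2|Q|+1$ indexes of each sign, called its \textit{copies}, with $\mu=1$ and this value of $\rho$. There are two more indexes, of opposite signs, with $\mu=0$ and $\rho=1$. We write $e^+,e^-$ for the unit vectors of these two indexes, and $u^+,u^-$ for the unit vectors of a positive and a negative copy of a joint $u$.

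The cone $X$ is generated by the \textit{tests} listed below. Both $\lambda$ and $\lambda'$ vanish on each of them.

\textit{Step 2. Elementary tests.} We include $u^++u^-$ for every joint $u$ and every pair of its copies with opposite signs. By~\eqref{eqJ} and~\eqref{eqclose}, these tests are closed if and only if all copies of each joint $u$ have the same position. From now on we assume this and denote the position by $\zeta(u)$. Similarly, eliminating one map by the first equation in~\eqref{eqclose}, we get the following.

(N) If $\rho(u)=\rho(v)$, then $u^++v^-+\frac{\theta}{4}(e^++e^-)$ is closed if and only if $|\zeta(u)-\zeta(v)|^2\leqslant\theta$.

(B) If $\rho(u)>\rho(v)$, then $u^++v^-+(\rho(u)-\rho(v))e^-$ is closed if and only if $|\zeta(u)-\zeta(v)|^2=\rho(u)-\rho(v)$, that is,
$$\zeta(u)=\left(1\pm\im\sqrt{\rho(u)/\rho(v)-1}\right)\zeta(v).$$

In all three cases, a closed test is closed strongly, with multiplications by complex numbers as the maps $J_i$.

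\textit{Step 3. The fixed joints.} We include the tests (B) for $(\beta,\alpha)$, $(\gamma,\beta)$, $(\gamma,o)$, and the test (N) for $(\alpha,o)$ with $\theta=10$. The first three give
$$\frac{\zeta(\alpha)}{\zeta(o)}=\frac{1\pm3\im}{(1\pm\im)(1\pm2\im)}.$$
The four conjugate pairs of sign choices yield the real parts $4/5$, $3/5$, $0$, $-1$, and the test (N) allows only $4/5$. So these tests are closed if and only if, up to a common rotation or reflection,
$$\zeta(o)=5,\qquad\zeta(\alpha)=4-3\im,\qquad\zeta(\beta)=7+\im,\qquad\zeta(\gamma)=5+15\im.$$
We assume this normalization.

\textit{Step 4. The moving joints.} Let $\theta_0=|\omega(\eta)-1|^2$. For each $l$, we include (N) for $(\alpha_l,\alpha)$ with $\theta=25\theta_0$, (N) for $(\beta_l,\beta)$ with $\theta=50\theta_0$, and (B) for $(\beta_l,\alpha_l)$. The first two tests say that $\zeta(\alpha_l)$ and $\zeta(\beta_l)$ arise from $\zeta(\alpha)$ and $\zeta(\beta)$ by rotations through angles at most $2\arctan\eta<\pi/4$. The third says that these angles are equal or differ by a right angle, and the latter is impossible. So the tests are closed if and only if
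$$\zeta(\alpha_l)=(4-3\im)\,\omega(\tilde a_l),\qquad\zeta(\beta_l)=(7+\im)\,\omega(\tilde a_l)$$
for some $\tilde a\in[-\eta,\eta]^n$.

\textit{Step 5. The polygon.} We consider $2n+2|Q|$ \textit{sides}, each attached to a joint. The sides $(l,1)$ and $(l,2)$ are attached to $\alpha_l$ and $\beta_l$. For $q\in Q$, the sides $(q,+)$ and $(q,-)$ are attached to $\alpha$.

Given positive numbers $y_0$ and $y_\tau$, where $\tau$ runs over the sides, we define a vector $x(y)$. It has the entry $y_0/10$ at a positive copy of $\alpha$ and at a negative copy of $o$. For each side $\tau$, it has the entry $y_\tau/4$ at one copy of each sign of the attached joint, and at one copy of each sign of $o$. All these copies are distinct and fixed in advance, and the other entries are zero. We claim that $x(y)$ is closed if and only if
\begin{equation}\label{eqpolygon}
\sqrt{y_0}\leqslant\sum_{l,\nu}\sqrt{y_{l,\nu}D_\nu(\tilde a_l)}+\sum_{q,\pm}\sqrt{10\,y_{q,\pm}},
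\end{equation}
and that it is then closed strongly.

Indeed, \eqref{eqclose} implies $\sum_iJ_i(\zeta_i-5)=0$. The copies of $o$ drop out, and the triangle inequality gives~\eqref{eqpolygon}. Conversely, take multiplications by complex numbers as the $J_i$. The two copies of the joint of a side can contribute to $\sum_iJ_i(\zeta_i-5)$ any number whose modulus is at most the corresponding term of~\eqref{eqpolygon}. So this sum can be made zero. Each copy of $o$ is paired with a copy of another joint having the same entry, and we give it the opposite map. Then both equations~\eqref{eqclose} hold.

\textit{Step 6. The universal quantifier.} We use a moment relaxation in the style of~\cite{Lasserre}. Let $\Omega$ be the cone of linear functionals $\LL$ on the polynomials in $w$ of degree at most $2d$ which are nonnegative on squares and on the polynomials
\begin{equation}\label{eqloc}
\eta\pm w_j,\qquad1-q^2\quad(q\in Q),\qquad P_\nu(a_l)-1.
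\end{equation}
If $\LL\in\Omega$ and $\LL(1)=0$, then $\LL=0$. So $\Omega$ is generated by the functionals with $\LL(1)=1$, which we call \textit{normalized}. They satisfy $|\LL(q)|\leqslant1$ for $q\in Q$. We put
$$\Xi=1+\|\Theta\|+\|P_1\|+\|P_2\|,\qquad\Delta=100nd\,\Xi^2,\qquad Z=4|Q|\Delta,$$
and, for every $\LL\in\Omega$, we include the test $x(y)$ with
$$y_0=\LL\big((Z+\Theta)^2\big),\qquad y_{l,\nu}=\LL\big(P_\nu(a_l)\big),\qquad y_{q,\pm}=\tfrac{1}{10}\Delta^2\LL\big((2\pm q)^2\big).$$
This completes the list of tests.

Let us check Definition~\ref{defsys}. The matrices in $\W$ are direct sums of the moment matrix of a functional, its values on~\eqref{eqloc}, and the coefficients of the finitely many tests of Steps~2--4. Integration over $[-\eta,\eta]^{2n}$, with these coefficients equal to one, gives a rational positive definite element of $\W$. A multiple of it serves as $W_0$. For a normalized $\LL$, all the numbers $y_0,y_\tau$ lie in $[1,(Z+\Xi)^2]$, and this gives $\kappa$. Since $d$ is constant, all the data can be computed in polynomial time.

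\textit{Step 7. A false sentence.} Suppose a placement closes $X$, and let $\tilde a$ be as in Step~4. Choose $b$ with $F(\tilde a,b)<0$. Evaluation at $(\tilde a,b)$ is an element of $\Omega$. For this element, the right-hand side of~\eqref{eqpolygon} equals $Z+\sum_lH(\tilde a_l)$ by Lemma~\ref{lemcurve}. The left-hand side equals $Z+\Theta(\tilde a,b)$, which is larger. This is a contradiction.

\textit{Step 8. A true sentence.} We use the placement of Steps~3 and~4 with $\tilde a$ as in Lemma~\ref{lemF}(2). It remains to check~\eqref{eqpolygon} for a normalized $\LL$. Let $\bar w=(\bar a,\bar b)\in[-\eta,\eta]^{2n}$ be the point with coordinates $\LL(w_j)$, and let
$$V_q=\LL(q^2)-\LL(q)^2\in[0,1],\qquad V=\sum_{q\in Q}V_q.$$
The Cauchy--Schwarz inequality gives $|\LL(qq')-\LL(q)\LL(q')|\leqslant V$ for $q,q'\in Q$. By induction on the degree, $|\LL(q)-q(\bar w)|\leqslant dV$. So every polynomial $P$ of degree at most $d$ satisfies
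$$|\LL(P)-P(\bar w)|\leqslant d\|P\|V,\qquad\LL(P^2)-\LL(P)^2\leqslant\|P\|^2V.$$
Since $Z+\LL(\Theta)\geqslant1$, we obtain
\begin{equation}\label{eqlong}
\sqrt{y_0}\leqslant Z+\LL(\Theta)+\Xi^2V\leqslant Z+\Theta(\bar w)+2d\,\Xi^2V.
\end{equation}
Next, both $y_{l,\nu}$ and $P_\nu(\bar a_l)$ are at least one, and $\sqrt{D_\nu}\leqslant13$. Lemmas~\ref{lemcurve} and~\ref{lemF}(2) show that the first sum in~\eqref{eqpolygon} is at least
$$\sum_lH(\bar a_l)+|\bar a-\tilde a|^2-13nd\,\Xi V\geqslant\Theta(\bar w)-13nd\,\Xi V.$$
Finally, $\sqrt{c^2+V_q}\geqslant c+V_q/8$ for $c=2\pm\LL(q)\in[1,3]$. So the second sum in~\eqref{eqpolygon} is at least $Z+\Delta V/4=Z+25nd\,\Xi^2V$. Comparing the last two bounds with~\eqref{eqlong}, we get~\eqref{eqpolygon}.
\end{proof}

\section{Placements and semidefinite formulations}

Throughout this section, we fix a system and put
$$m=2(h+N),\qquad k=4N+7+m.$$
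We first describe the cone $X$ by a penalty, using a single PSD matrix. Let $Y\in\Sy^m_+$ be split into blocks of order $h+N$ as $Y=\left(\begin{smallmatrix}Y'&R\\R^\top&Y''\end{smallmatrix}\right)$. We say that $Y$ \textit{represents} $x\in\R^N$ \textit{at cost} $c$ if
$$R+R^\top=W\oplus\diag(y)\mbox{ with }W\in\W,\qquad x=\varphi(W)+y,\qquad c=\tr Y-\tr W.$$
These are linear conditions on $(Y,x,c)$. Let $\kappa'=(\kappa+1)(1+\|\varphi(W_0)\|)$.

\begin{lem}\label{lemmask}
\textup{(1)} Every $Y\succeq0$ with $R=0$ represents $0$ at cost $\tr Y$.

\textup{(2)} Every $x\in X$ is represented at cost $0$, and every $x\geqslant0$ is represented at any cost $c\geqslant\|x\|$.

\textup{(3)} If $x\geqslant0$ is represented at cost $c$, then $x=x'+x''$ with $x'\in X$, $x''\geqslant0$, and $\|x''\|\leqslant\kappa'c$.
\end{lem}

\begin{proof}
Item~(1) is clear. For~(2), we take $Y=\frac12\left(\begin{smallmatrix}S&S\\S&S\end{smallmatrix}\right)$ with $S=W\oplus0$ or $S=0\oplus\diag(x)$, and we increase $Y_{11}$ if necessary.

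Let us prove~(3). We have $Y'+Y''\pm(W\oplus\diag(y))\succeq0$. If $S$ is the top-left $h\times h$ block of $Y'+Y''$, this gives $S\pm W\succeq0$ and $c\geqslant\tr(S-W)+\|y\|$. Hence $2W\succeq-(S-W)\succeq-cI$. So the vector $\xi=\varphi(W+cW_0)$ belongs to $X$, and $\|x-\xi\|\leqslant(1+\|\varphi(W_0)\|)c$.

Write $\xi$ as a sum of generators $\xi^j$ as in Definition~\ref{defsys}. Put $\tau_i=1-x_i/\xi_i$ if $\xi_i>x_i$, and $\tau_i=0$ otherwise. We multiply each $\xi^j$ by $1-\max\tau_i$, the maximum being taken over the support of $\xi^j$. The resulting sum $x'\in X$ satisfies $x'\leqslant x$ and
$$\|\xi-x'\|\leqslant\kappa\sum_{i,j}\tau_i\xi^j_i=\kappa\sum_i\tau_i\xi_i\leqslant\kappa\|x-\xi\|.\qedhere$$
\end{proof}

We set $C=2\max\{1,\rho_1,\ldots,\rho_N\}$ and $\Lambda=2C\kappa'$.

\begin{defn}\label{defK}
The cone $K$ has the following coordinates: a \textit{block} $(x_i,z_{i1},t_{i1},z_{i2},t_{i2})\in\Gamma$ for each index $i$, nonnegative numbers $p_j,p'_j$ for $j=0,\ldots,4$, and a matrix $Y\in\Sy^m_+$. Writing $r_j=p_j+p'_j$, we require that
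\begin{equation}\label{eqr}
r_1=r_0-\lambda(x),\qquad r_2=r_0+\lambda(x),\qquad r_4=r_3-\lambda'(x),
\end{equation}
and that $Y$ represent $x$ at cost $(r_0+r_3)/\Lambda$.
\end{defn}

The cone $K$ is a spectrahedron, since $\Gamma$ is defined by two $3\times3$ linear matrix inequalities. The sum of $\tr Y$ and all the $x_i,t_{i\nu},r_j$ is positive on $K\setminus\{0\}$, so it defines a base of $K$.

Given a placement, we call a triple $(x,r_0,r_3)$ \textit{realizable} if there are maps $J_i$ satisfying~\eqref{eqJ} and vectors $v_0,\ldots,v_4$ such that
\begin{equation}\label{eqv}
v_1=v_0-\sum_i\mu_iJ_i1,\qquad v_2=v_0-\sum_i\mu_iJ_i\im,\qquad v_4=v_3-\sum_iJ_i\zeta_i,
\end{equation}
and $|v_j|^2=r_j$ for all $j$, where $r_1,r_2,r_4$ are defined by~\eqref{eqr}. Realizable triples form a convex cone. It contains $(0,1,0)$, $(0,0,1)$, and $(x,0,0)$ for every $x$ closed by the placement. We write $t^+=\max\{t,0\}$ for a real number $t$.

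\begin{lem}\label{lemslack}
For every placement and every $x\geqslant0$, the triples $(x,|\lambda(x)|,C\|x\|)$ and $(x,C\|x\|,\lambda'(x)^+)$ are realizable.
\end{lem}

\begin{proof}
First let $x$ be supported on one index or on two indexes of opposite signs. Let $J_i$ be the multiplication by any $\xi_i\in\CC$ with $|\xi_i|^2=x_i$, and put $g=\sum\mu_i\xi_i$, $g'=\sum\zeta_i\xi_i$. The triangle inequality gives
$$|\lambda|\leqslant|g|\sum\mu_i|\xi_i|,\qquad|\lambda'|\leqslant|g'|\sum|\zeta_i\xi_i|,$$
where the forms are evaluated at $x$. We take
$$v_0=\frac12\Big(1+\frac{\lambda}{|g|^2}\Big)g+\frac12\Big(1-\frac{\lambda}{|g|^2}\Big)\im g,\qquad v_3=\frac12\Big(1+\frac{\lambda'}{|g'|^2}\Big)g',$$
with $v_0=0$ if $g=0$, and $v_3=0$ if $g'=0$. This realizes the triple with
$$r_0=\frac12\Big(|g|^2+\frac{\lambda^2}{|g|^2}\Big)\leqslant C\|x\|,\qquad r_3=\frac14\Big(|g'|+\frac{\lambda'}{|g'|}\Big)^2\leqslant C\|x\|,$$
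where $r_0$ or $r_3$ is zero in the respective exceptional case. For a single index, we get $r_0=|\lambda|$ and $r_3=(\lambda')^+$.

Any $x\geqslant0$ is a sum of vectors of two kinds. Those of the first kind have equal entries at two indexes with $\mu=1$ and opposite signs. Those of the second kind have a single nonzero entry, and $\lambda$ does not take opposite signs on them. For the first kind, we choose the $\xi_i$ so that $g=0$. Adding up, we get $r_0=|\lambda(x)|$ and $r_3\leqslant C\|x\|$, so the first triple is realizable. For the second one, we decompose $x$ in the same way with respect to $\lambda'$, using pairs with $\rho_ix_i=\rho_{i'}x_{i'}$ and choosing $g'=0$.
\end{proof}

\begin{lem}\label{lemupper}
A rational formulation of $K$ of size $k+1$ can be constructed in polynomial time. If some placement closes $X$, then $K$ has a formulation of size $k$.
\end{lem}

\begin{proof}
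We begin with the second claim. Consider a point of $K$, and write $x=x'+x''$ as in Lemma~\ref{lemmask}(3). Since $\lambda,\lambda'$ vanish on $X$, we have
$$r_0\geqslant|\lambda(x'')|,\qquad r_3\geqslant\lambda'(x'')^+,\qquad r_0+r_3\geqslant2C\|x''\|.$$
By Lemma~\ref{lemslack}, the triple $(x'',r_0,r_3)$ is realizable. So is $(x',0,0)$, and hence so is $(x,r_0,r_3)$.

The PSD variable of the formulation is the direct sum of $Y$ and the Gram matrix of the $4N+7$ vectors
$$J_i1,\ J_i\im,\ b_{i1},\ b_{i2}\quad(1\leqslant i\leqslant N),\qquad v_0,\ v_3,\qquad u_0,\ldots,u_4.$$
We require that $J_i1$ and $J_i\im$ be orthogonal and have the same squared length $x_i$. We define $v_1,v_2,v_4$ by~\eqref{eqv} and put
$$z_{i\nu}=J_i^\top b_{i\nu},\qquad t_{i\nu}=|b_{i\nu}|^2,\qquad p_j=|u_j|^2,\qquad p'_j=|v_j-u_j|^2.$$
These quantities are linear in the Gram matrix, and we impose the linear equations of Definition~\ref{defK} on them. The resulting set lies in $K$.

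Conversely, take a point of $K$ and a realization of its triple. The vectors $b_{i\nu}$ exist because the blocks belong to $\Gamma$. If $r_j=0$, we take $u_j=0$. Otherwise, we obtain $u_j$ by adding to $(p_j/r_j)v_j$ an orthogonal vector of squared length $p_jp'_j/r_j$. So the formulation describes $K$.

For the first claim, we drop the last equation in~\eqref{eqv} and add $v_4$ to the list of vectors. This formulation has size $k+1$ and does not involve a placement. It describes $K$, because $v_3,v_4$ are now arbitrary, and suitable $J_i,v_0,v_1,v_2$ exist whenever $r_0\geqslant|\lambda(x)|$ by Lemma~\ref{lemslack}.
\end{proof}

We turn to the converse. The use of triangular submatrices to force factors of rank one goes back to~\cite{GRT}. The splitting $r_j=p_j+p_j'$, which makes it possible here, is a form of the wedge construction of~\cite{KW}.

\begin{lem}\label{lemlower}
If the table of $K$ has a factorization of size $k$, then some placement closes $X$.
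\end{lem}

\begin{proof}
Let $\B_i$ be the block rows of the $i$th block, and let $\B$ be their union. Let $\PP_1$ consist of the rows $p_j,p'_j$ with $j=0,1,2$, and $\PP_2$ of those with $j=3,4$. We put $n_1=4$, $n_2=3$. A point is \textit{plain} if all the $p'_j$ vanish at it.

We will use the following \textit{extension property}. Choose any blocks in $\Gamma$ and any nonnegative values of the variables of one group $\PP_c$ that satisfy its equations in~\eqref{eqr}. This choice extends to a point of $K$ at which the primed variables of the other group vanish. Indeed, we take the variables $p_j$ of the other group large and apply Lemma~\ref{lemmask}(2).

\textit{Step 1. We have $\dim E(\B\cup\PP_c)\leqslant4N+n_c$ for $c=1,2$.} By Lemma~\ref{lemmask}(1), the cone $K$ contains the points at which the blocks and the group $\PP_2$ are zero, $R=0$, and $r_0=r_1=r_2=\Lambda\tr Y$. On these points, the $m$ rows
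$$Y_{33},\ldots,Y_{mm},\ p'_1,\ p'_2$$
have a nonsingular diagonal submatrix of order $m$. To get it, take the plain points at which $Y$ has a single nonzero entry $Y_{ee}$, $e\geqslant3$, and two points at which only $Y_{11}$ is nonzero in $Y$ and exactly one of $p'_1,p'_2$ is positive. The points of this family at which these $m$ rows vanish form the cylinder of Lemma~\ref{lemcyl}, in the variables $p_0,p'_0$ and the top-left $2\times2$ block of $Y$. Applying Lemma~\ref{lemcount} twice, we get
$$k\geqslant\dim E(\B\cup\PP_2)+m+4.$$
We repeat the argument with the groups exchanged. The single row $p'_4$ replaces $p'_1,p'_2$, and we get $k\geqslant\dim E(\B\cup\PP_1)+m+3$.

\textit{Step 2. The spaces $E_i=E(\B_i)$ have dimension four, and their sum is direct.} We add the sets $\B_i$ one at a time, in any order, and then we add $\PP_c$. Each $\B_i$ raises the dimension by at least four. This follows from Lemmas~\ref{lemcount} and~\ref{lemplane}, applied to the points at which the other blocks vanish.

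When all the blocks vanish, the variables of $\PP_c$ range over the cone over a cube of dimension $n_c-1$. There the rows $p_0,p'_0,p'_1,p'_2$ (if $c=1$) or $p_3,p'_3,p'_4$ (if $c=2$) have a triangular submatrix of order $n_c$ with positive diagonal. So these rows raise the dimension by at least $n_c$. By Step~1, all these bounds are attained, which proves the claim.

Let $T_{i\nu}\in K$ be the point whose only nonzero coordinate is $t_{i\nu}=1$. Lemma~\ref{lemplane} now gives Euclidean planes $U_i\subset E_i$, consisting of the vectors killed by $T_{i1}$ and $T_{i2}$, such that
\begin{equation}\label{eqiso}
|u|_s^2=x_i(s)\,|u|^2\qquad\mbox{for all }u\in U_i,\ s\in K.
\end{equation}

\textit{Step 3. The factor of every row $p\in\PP_c$ has rank one.} We repeat the count of Step~2, but we start with the row $p$ and then use only the points where $p=0$. This puts no restriction on the blocks, because the other summand of $r_j$ is free. So the blocks still add at least $4N$ dimensions. The cube is replaced by one of its facets, so $\PP_c$ adds at least $n_c-1$. Step~1 gives $\dim E(p)\leqslant1$. We write the factors of $p_j$ and $p'_j$ as $f_jf_j^\top$ and $f'_jf_j'^{\top}$.

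\textit{Step 4. The linear relations.} By Step~2, the vectors $f_0,f'_0,f'_1,f'_2$ form a basis of $E(\B\cup\PP_1)$ modulo $E(\B)$. We expand $f_1$ and $f_2$ in this basis. Plain points kill all the $f'_j$. A plain point with zero blocks and $r_0=1$ shows that the coefficient of $f_0$ in each expansion is $\pm1$, and we change the signs of $f_1,f_2$ to make it $1$. We treat $f_4$ similarly, using the basis $f_3,f'_3,f'_4$. So there are vectors $\delta_{ji}\in E_i$ such that every plain point kills
\begin{equation}\label{eqdelta}
f_1-f_0+\sum_i\delta_{1i},\qquad f_2-f_0+\sum_i\delta_{2i},\qquad f_4-f_3+\sum_i\delta_{4i}.
\end{equation}
The point $T_{i\nu}$ is plain, and it kills all the $f_j$ and all the $E_{i'}$ with $i'\neq i$. So it kills $\delta_{ji}$, and we get $\delta_{ji}\in U_i$.

\textit{Step 5. The lengths.} Let $x$ be the $i$th unit vector. By the extension property, there is a plain point with this $x$, with the other blocks zero, and with $r_3=\lambda'(x)^+$. One of $r_3,r_4$ is then zero and the other is $\rho_i$. So \eqref{eqiso} and~\eqref{eqdelta} give $|\delta_{4i}|^2=\rho_i$.

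Now we take such a point with $r_0=|\lambda(x)|$ instead. If $\mu_i=0$, we get $\delta_{1i}=\delta_{2i}=0$. If $\mu_i=1$, then $(r_0,r_1,r_2)$ is $(1,0,2)$ or $(1,2,0)$. This gives $|\delta_{1i}-\delta_{2i}|^2=2$, and also $|\delta_{1i}|=1$ if $\varepsilon_i=1$, and $|\delta_{2i}|=1$ if $\varepsilon_i=-1$.

Finally, let $x$ be the sum of the unit vectors of two indexes $i,i'$ with $\mu=1$ and opposite signs, and let $r_0=0$. Then $r_1=r_2=0$, so the corresponding plain point kills $\delta_{1i}+\delta_{1i'}$ and $\delta_{2i}+\delta_{2i'}$. By~\eqref{eqiso}, the pairs $(\delta_{1i},\delta_{2i})$ and $(\delta_{1i'},\delta_{2i'})$ have the same Gram matrix. Since both signs occur, $(\delta_{1i},\delta_{2i})$ is an orthonormal basis of $U_i$ whenever $\mu_i=1$.

\textit{Step 6. The placement.} We identify each $U_i$ isometrically with $\CC$, so that $\delta_{1i}=\mu_i$ and $\delta_{2i}=\mu_i\im$. By Step~5, the points $\zeta_i=\delta_{4i}$ form a placement. Let $x\in X$. By Lemma~\ref{lemmask}(2), there is a point $s\in K$ with this $x$ and with all the $r_j$ equal to zero. Let $J_i$ be the restriction of $B_s^{1/2}$ to $U_i$. Then~\eqref{eqiso} gives~\eqref{eqJ}. Since $s$ kills all the $f_j$ and the vectors~\eqref{eqdelta}, we get~\eqref{eqclose}. So the placement closes $X$.
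\end{proof}

\section{The main result}

\begin{proof}[Proof of Theorem~\ref{thrmain} for real matrices]
Membership in $\EA$ is Remark~\ref{remmember}. Given a sentence~\eqref{eqsent}, we construct the system of Theorem~\ref{thrplace} and the cone $K$ of Definition~\ref{defK}. We output the formulation of size $k+1$ from Lemma~\ref{lemupper}, with one more linear equation that cuts out the base of $K$. This base is a compact spectrahedron, and the construction takes polynomial time.

If the sentence is true, then the base has a formulation of size $k$ by Theorem~\ref{thrplace} and Lemma~\ref{lemupper}. If it is false, then no such formulation exists by Theorem~\ref{thrplace} and Lemmas~\ref{lemGPT} and~\ref{lemlower}. The result follows from Theorem~\ref{thrSS}.
\end{proof}

The Hermitian case is simpler, because a complex line is already a Euclidean plane.

\begin{proof}[Proof of Theorem~\ref{thrmain} for Hermitian matrices]
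Remark~\ref{remmember} and Lemmas~\ref{lemGPT} and~\ref{lemcount} hold with the same proofs, dimensions of ranges being complex. Lemma~\ref{lemcyl} holds if $Y$ is Hermitian and $y\in\CC^2$. In its proof, the restricted table now has rank four, which is the real dimension of the space of Hermitian forms on $\CC^2$.

We modify Definition~\ref{defK} as follows. Each block is a single number $x_i\geqslant0$, the variables $p_2,p'_2$ and their equation are deleted, $Y$ is a Hermitian PSD matrix, and its real part has to represent $x$. We put $k=N+6+m$.

For the upper bounds, we use complex linear maps $J_i$ and omit $v_2$. Lemma~\ref{lemslack} holds with $\lambda(x)^+$ in place of $|\lambda(x)|$, if we take $v_0=\frac12(1+\lambda/|g|^2)g$ in its proof. In Lemma~\ref{lemupper}, we use the Hermitian Gram matrix of the $N+6$ vectors $J_i1,v_0,v_3,u_0,u_1,u_3,u_4$. This gives a formulation of size $k$ if some placement closes $X$ strongly, and a rational one of size $k+1$ in any case.

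For the lower bound, we follow Lemma~\ref{lemlower} with $\B_i=\{x_i\}$ and $n_1=n_2=3$. Step~1 gives $\dim E(\B\cup\PP_c)\leqslant k-(m+3)=N+3$. Step~2 shows that the $E_i$ are independent complex lines. The factor of $x_i$ then has rank one, so~\eqref{eqiso} holds with $U_i=E_i$. Steps~3 and~4 go through with phases in place of signs. The first paragraph of Step~5, applied to both groups, gives $|\delta_{1i}|=\mu_i$ and $|\delta_{4i}|^2=\rho_i$. We identify $E_i$ with $\CC$ by a complex linear isometry so that $\delta_{1i}=\mu_i$. The maps $J_i$ of Step~6 are complex linear, so $\sum\mu_iJ_i1=0$ implies $\sum\mu_iJ_i=0$. Hence $\zeta_i=\delta_{4i}$ closes $X$, and we conclude as in the real case.
\end{proof}

The gap of one can be enlarged by taking products. We state this for real formulations.

\begin{cor}
Fix $\epsilon>0$. Given a rational formulation of size $n$ of a compact spectrahedron, it is $\EA$-hard to distinguish the case when the set has a formulation of size at most $n-n^{1-\epsilon}$ from the case when the given one has minimum size.
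\end{cor}

\begin{proof}
We take a base of the product of $t=(k+1)^{\lceil1/\epsilon\rceil}$ copies of the cone $K$. It has a rational formulation of size $n=t(k+1)$, and $t\geqslant n^{1-\epsilon}$. For a true sentence, it has a formulation of size $tk=n-t$. For a false one, its table contains $t$ copies of the table of $K$ in block diagonal position. By Lemmas~\ref{lemcount} and~\ref{lemlower}, its PSD rank is at least $n$, and Lemma~\ref{lemGPT} applies.
\end{proof}

These results concern exact descriptions of sets, and the ratio of the two sizes in the corollary tends to one. We do not know whether approximating $\sxc$ within a constant factor is $\EA$-hard.

\begin{thebibliography}{99}

\bibitem{BPR} S. Basu, R. Pollack, M.-F. Roy, \textit{Algorithms in Real Algebraic Geometry}, 2nd ed., Springer, 2006.

\bibitem{BU} D. Buchfuhrer, C. Umans, The complexity of Boolean formula minimization, \textit{J. Comput. System Sci.} 77 (2011) 142--153.

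\bibitem{DCosta} J. D'Costa, E. Lefaucheux, E. Neumann, J. Ouaknine, J. Worrell, On the complexity of the escape problem for linear dynamical systems over compact semialgebraic sets, \textit{Proc. MFCS} (2021).

\bibitem{PSD} H. Fawzi, J. Gouveia, P. A. Parrilo, R. Z. Robinson, R. R. Thomas, Positive semidefinite rank, \textit{Math. Program.} 153 (2015) 133--177.

\bibitem{FMPTdW} S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, R. de Wolf, Linear vs. semidefinite extended formulations: exponential separation and strong lower bounds, \textit{Proc. STOC} (2012).

\bibitem{GPT} J. Gouveia, P. A. Parrilo, R. R. Thomas, Lifts of convex sets and cone factorizations, \textit{Math. Oper. Res.} 38 (2013) 248--264.

\bibitem{GRT} J. Gouveia, R. Z. Robinson, R. R. Thomas, Polytopes of minimum positive semidefinite rank, \textit{Discrete Comput. Geom.} 50 (2013) 679--699.

\bibitem{JKM} P. Jungeblut, L. Kleist, T. Miltzow, The complexity of the Hausdorff distance, \textit{Discrete Comput. Geom.} 71 (2024) 177--213.

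\bibitem{KTT} K. Kellner, T. Theobald, C. Trabandt, Containment problems for polytopes and spectrahedra, \textit{SIAM J. Optim.} 23 (2013) 1000--1020.

\bibitem{KW} V. Klee, D. W. Walkup, The $d$-step conjecture for polyhedra of dimension $d<6$, \textit{Acta Math.} 117 (1967) 53--78.

\bibitem{Lasserre} J. B. Lasserre, Global optimization with polynomials and the problem of moments, \textit{SIAM J. Optim.} 11 (2001) 796--817.

\bibitem{LRS} J. R. Lee, P. Raghavendra, D. Steurer, Lower bounds on the size of semidefinite programming relaxations, \textit{Proc. STOC} (2015).

\bibitem{LiShu} G. Li, K. Shu, Bounds on the semidefinite programming complexity of the Euclidean ball, preprint (2026), arXiv:2609.21089.

\bibitem{OpenAI} OpenAI, Existential--universal real sentences in the counting hierarchy, preprint (2026), \url{github.com/openai/math}.

\bibitem{Ramana} M. V. Ramana, An exact duality theory for semidefinite programming and its complexity implications, \textit{Math. Program.} 77 (1997) 129--162.

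\bibitem{SS} M. Schaefer, D. \v{S}tefankovi\v{c}, Beyond the existential theory of the reals, \textit{Theory Comput. Syst.} 68 (2024) 195--226.

\bibitem{Shitov} Y. Shitov, The complexity of positive semidefinite matrix factorization, \textit{SIAM J. Optim.} 27 (2017) 1898--1909, arXiv:1606.09065.

\bibitem{Shitov2} Y. Shitov, Further $\exists\mathbb{R}$-complete problems with PSD matrix factorizations, \textit{Found. Comput. Math.} (2023).

\bibitem{Umans} C. Umans, The minimum equivalent DNF problem and shortest implicants, \textit{J. Comput. System Sci.} 63 (2001) 597--611.

\end{thebibliography}

\end{document}
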